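\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gn}{\mathbb G_n}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\xv}{\boldsymbol x}
\newcommand{\Xv}{\boldsymbol X}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\hv}{\boldsymbol h}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\nuv}{\boldsymbol\nu}
\newcommand{\omegav}{\boldsymbol\omega}
\newcommand{\thetav}{\boldsymbol\theta}
\newcommand{\zv}{\boldsymbol 0}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\med}{median}
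\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Conditions for Fisher Consistency and Asymptotic Normality of the Distance-weighted Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small The Distance-weighted Support Vector Machine (DWSVM) adds a hinge loss to a Distance-weighted Discrimination (DWD) loss and gives each its own intercept. It was introduced with a theorem asserting Fisher consistency. We give a necessary and sufficient condition for Fisher consistency in a general class of convex losses with two intercepts. DWSVM violates it whenever the DWD loss has positive weight, so that theorem is false as stated. In its place we identify the population rule as a cost-weighted Bayes rule, decide for which distributions it is the ordinary Bayes rule, and compute its worst-case excess error exactly. An excess risk bound with optimal constant term and optimal exponent is proved. Bounding the difference of the intercepts restores consistency, and we find how large the bound may be. Lastly, we find the critical class ratio for asymptotic normality of the linear DWSVM. The coefficient vector has a normal limit above this ratio, has a censored normal limit at it, and is eventually equal to zero below it.

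\vspace{0.15in}
\noindent\textit{KEYWORDS}: Classification calibration; Distance-weighted discrimination; Excess risk; Fisher consistency; Imbalanced data; Support Vector Machine.}

\section{Introduction}\label{sec:intro}
In binary classification, a label $Y\in\{+1,-1\}$ is predicted from $\Xv\in\R^d$ by the sign of a discriminant function $f$. The smallest error is attained by the Bayes rule $\sgn\{q(\xv)-1/2\}$, where $q(\xv)\equiv\Pr(Y=+1\mid\Xv=\xv)$. Most methods choose $f$ by minimizing a convex loss. Two basic questions about such a method are whether its population minimizer gives the Bayes rule, which is called Fisher consistency, and how its estimate is distributed in large samples.

For one margin loss, the first question was answered by \citet{Lin} and \citet{BJM}; see \citet{Scott} for unequal costs. This theory covers the Support Vector Machine \citep[SVM;][]{CV} and Distance-weighted Discrimination \citep[DWD;][]{MTA,WZ}. As for the second question, \citet{Koo} proved asymptotic normality of the linear SVM, and \citet{WYCL} and \citet{RBZ} treated smoothed versions in growing dimension. These results concern a nonzero population coefficient vector. \citet{RPV} characterized the samples on which the SVM coefficient vector vanishes. Recently, \citet{CPY} found the exact population condition for SVM in a binary choice model with a linear conditional mean, and proved normality when the coefficient vector is nonzero.

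\citet{QZa} proposed the Distance-weighted Support Vector Machine (DWSVM), which \citet{SCZ} extended to several classes. It applies the hinge loss to $f$ and the DWD loss to an auxiliary function $f_0$, where $f-f_0$ is a free constant. Theorem 1 of \citet{QZa} asserts Fisher consistency for all tuning parameters. Their Theorems 2 and 3 give a Bahadur representation and asymptotic normality under a sufficient condition for a nonzero coefficient vector. The classical theory of Fisher consistency does not apply to DWSVM, because the constant $f-f_0$ is shared by all $\xv$ and depends on the whole distribution.

A toy example shows that this dependence matters. Give the two losses equal weight and set both of their tuning constants to one. Let $X$ equal $0$ or $2$ with probabilities $0.9$ and $0.1$, and let $q(0)=0.08$ and $q(2)=0.4$. The Bayes rule always predicts $-1$ and has error $0.112$. As we verify in the appendix, the unique minimizer of the DWSVM risk is
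\begin{equation}\label{eq:toy}
f(x)=\frac{3-\sqrt3}{2}\,x-1,\qquad f_0(x)=f(x)-2 .
\end{equation}
Since $f(2)=2-\sqrt3>0$, its error is $0.132$. Hence Theorem 1 of \citet{QZa} is false as stated.

In this article, we replace that theorem by exact results. We characterize the Fisher consistent losses with two intercepts, find the rule that DWSVM estimates, and bound its excess error sharply over all distributions. We then show that a linear constraint on the intercepts gives Fisher consistency together with a linear excess risk bound. For the linear DWSVM, we replace the sufficient condition for a nonzero coefficient vector by a necessary and sufficient one, without a model for $q$. We also find the limit of the estimate when this condition fails.

Section \ref{sec:classical} recalls the loss functions, and Section \ref{sec:two} sets up losses with two intercepts. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:conclude}. All proofs are in the appendices.

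\section{Classical methods}\label{sec:classical}
This section fixes notation and reduces the three tuning parameters of DWSVM to two.

\subsection{Classification and loss functions}
The excess error of $f$ is
\[
\Ec(f)\equiv\Pr\{\sgn f(\Xv)\ne Y\}-\E\min\{q(\Xv),1-q(\Xv)\},
\]
where either label may be predicted at $f=0$. Conditioning on $\Xv$ gives
\begin{equation}\label{eq:err}
\Ec(f)\le\E\left[|2q(\Xv)-1|\,\Ind{f(\Xv)(2q(\Xv)-1)\le0}\right].
\end{equation}
For a loss $\phi$ and $q\in[0,1]$, write $\phi_q(t)\equiv q\phi(t)+(1-q)\phi(-t)$. If $\phi$ is convex with $\phi'(0)<0$, then $\phi_q'(0)=(2q-1)\phi'(0)$. So for $q\neq1/2$, every minimizer of $\phi_q$ has the sign of $2q-1$.

\subsection{SVM, DWD and DWSVM}
Let $V(u)=2-u$ for $u\le1$ and $V(u)=1/u$ for $u>1$. The DWD loss is $V_C(u)=\sqrt C\,V(\sqrt Cu)$ and the hinge loss is $H_C(u)=(\sqrt C-Cu)_+$. The DWSVM loss is
\[
\alpha V_{C_{dwd}}(yf_0(\xv))+(1-\alpha)H_{C_{svm}}(yf(\xv)),
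\]
where $f-f_0$ is constant, and the prediction is $\sgn f$. The case $\alpha=0$ is SVM, so we take $0<\alpha<1$. Multiply $f$ and $f_0$ by $\sqrt{C_{dwd}}$ and divide the loss by $\alpha\sqrt{C_{dwd}}$. The loss becomes
\begin{equation}\label{eq:loss}
V(yf_0(\xv))+\kappa\,(m-yf(\xv))_+,\qquad
\kappa\equiv\frac{(1-\alpha)C_{svm}}{\alpha C_{dwd}},\quad m\equiv\sqrt{\frac{C_{dwd}}{C_{svm}}}.
\end{equation}
We use these units throughout. We also write $w\equiv-V'$, so that $w(u)=1$ for $u\le1$ and $w(u)=u^{-2}$ for $u>1$. The function $w$ is nonincreasing and $2$-Lipschitz.

\section{Losses with two intercepts}\label{sec:two}
We first place DWSVM in a larger class, and then separate the choice of $f$ from the choice of $f-f_0$.

\subsection{A general class}
Let the main loss $\phi$ and the auxiliary loss $\psi$ be convex nonincreasing functions from $\R$ to $[0,\infty)$, each with a negative derivative at $0$. Let $a\ge0$ be the largest number such that $\psi$ is affine on $[-a,a]$, and assume that $\psi$ is differentiable at $\pm a$. For a measurable $f$ and an \textit{offset} $\Delta\in\R$, put $f_0=f-\Delta$ and
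\[
R(f,\Delta)\equiv\E\{\phi(Yf(\Xv))+\psi(Yf_0(\Xv))\}.
\]
We call $(\phi,\psi)$ \textit{Fisher consistent} if, under every distribution, every minimizer $(f^*,\Delta^*)$ of $R$ satisfies $f^*(\Xv)\{2q(\Xv)-1\}>0$ almost surely on $\{q(\Xv)\ne1/2\}$. DWSVM has $\phi(u)=\kappa(m-u)_+$, $\psi=V$ and $a=1$.

\subsection{Understanding the offset}\label{sec:offset}
Define
\[
L_q(t,\Delta)\equiv\phi_q(t)+\psi_q(t-\Delta),\qquad
\Phi_q(\Delta)\equiv\inf_tL_q(t,\Delta),\qquad
F(\Delta)\equiv\E\,\Phi_{q(\Xv)}(\Delta).
\]
The functions $\Phi_q$ and $F$ are finite and convex. Choosing a nearly optimal rational $t$ for each $\xv$ shows that $F(\Delta)=\inf_fR(f,\Delta)$. Thus $(f^*,\Delta^*)$ minimizes $R$ if and only if $\Delta^*$ minimizes $F$ and $f^*(\Xv)$ minimizes $L_{q(\Xv)}(\cdot,\Delta^*)$ almost surely.

For $0<q<1$, the functions $\phi_q$ and $\psi_q$ tend to infinity at $\pm\infty$, and hence so does $\Phi_q$. Its minimum is $\min\phi_q+\min\psi_q$, attained exactly on the compact interval
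\[
I(q)\equiv\{s-u:~s\in\argmin\phi_q,~u\in\argmin\psi_q\}.
\]
These are the offsets preferred by a point with class probability $q$. Note that $I(1-q)=-I(q)$. For $q\in\{0,1\}$, the function $\Phi_q$ is constant and equals $\inf\phi+\inf\psi$.

\section{Theoretical properties}\label{sec:theory}
We treat Fisher consistency first, followed by its quantitative form and its repair. We then turn to the limit law of the linear DWSVM and to extremely imbalanced data.

\subsection{Fisher consistency}
Consistency holds exactly when every class probability has a preferred offset in the affine part of the auxiliary loss.

\begin{theorem}\label{thm:fisher}
The pair $(\phi,\psi)$ is Fisher consistent if and only if $I(q)\cap[-a,a]\ne\emptyset$ for every $q\in(0,1)$.
\end{theorem}

\begin{corollary}\label{cor:fisher}
Let $\phi(u)=\kappa(m-u)_+$.
\begin{enumerate}
\item[(i)] If $\psi$ is strictly decreasing, then $(\phi,\psi)$ is not Fisher consistent. In particular, DWSVM is not Fisher consistent for any $\alpha\in(0,1)$ and $C_{svm},C_{dwd}>0$.
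\item[(ii)] If $\psi=(V-\vartheta)_+$ with $0<\vartheta<1$, then $(\phi,\psi)$ is Fisher consistent if and only if $m\le2$ and $\vartheta\ge1/(1+m)$.
\end{enumerate}
\end{corollary}

The auxiliary loss in (ii) is the FLAME loss of \citet{QZb}. The proof of Theorem 1 in \citet{QZa} compares $(f^*,f^*-\Delta^*)$ with $(-f^*,-f^*-\Delta^*)$ and extracts a factor $2q-1$ from the difference of the conditional risks. That step replaces the negative-class terms $V(\pm f^*+\Delta^*)$ by $V(\pm f^*-\Delta^*)$, which is not valid for a general offset.

From here on the loss is (\ref{eq:loss}). To find the rule that it estimates, let
\[
g_q(t,\Delta)\equiv q\,w(t-\Delta)-(1-q)\,w(\Delta-t).
\]

\begin{lemma}\label{lem:median}
For every $q\in[0,1]$, the function $\Phi_q$ is differentiable, with derivative
\[
D(q,\Delta)\equiv\med\left\{-\kappa q,~\kappa(1-2q),~\kappa(1-q),~g_q(m,\Delta),~g_q(-m,\Delta)\right\}.
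\]
\end{lemma}

A median formula of a similar kind, for a quadratic plus absolute values, is due to \citet{LO}. Define
\[
\Psi(\Delta)\equiv\E\,D(q(\Xv),\Delta),\qquad
\tau(\Delta)\equiv\frac{\kappa+w(\Delta)}{2\kappa+w(\Delta)+w(-\Delta)}.
\]
Observe that $\tau(\Delta)=1/2$ if and only if $|\Delta|\le1$.

\begin{theorem}\label{thm:rule}
The DWSVM risk has a minimizer if and only if $0<q(\Xv)<1$ almost surely. In that case the optimal offsets are the zeros of the continuous nondecreasing function $\Psi$, and every minimizer satisfies
\[
\sgn f^*(\Xv)=\sgn\{q(\Xv)-\tau(\Delta^*)\}\quad\text{almost surely on }\{q(\Xv)\neq\tau(\Delta^*)\}.
\]
Suppose also that, for every $\eta>0$, $q(\Xv)$ falls in each of $(1/2-\eta,1/2)$ and $(1/2,1/2+\eta)$ with positive probability. Then a minimizer gives the Bayes rule if and only if $|\Delta^*|\le1$, and such a minimizer exists if and only if $\Psi(-1)\le0\le\Psi(1)$.
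\end{theorem}

\subsection{Excess risk}
We next determine how far DWSVM can be from the Bayes rule. Let
\begin{equation}\label{eq:W}
W\equiv\max\left\{\frac{1}{(1+\kappa)\displaystyle\min_{u>1}\left[\frac{2u^2}{u^2-1}+(u+m)^2\right]},~~
\frac{(m^2-4)_+}{2\{(2\kappa+1)m^2+4\}}\right\}.
\end{equation}

\begin{theorem}\label{thm:excess}
For every distribution and every $(f,\Delta)$, with $\eps\equiv R(f,\Delta)-\inf R$,
\begin{equation}\label{eq:excess}
\Ec(f)\le W+\frac2\kappa\left(\sqrt{5\eps}+\frac\eps m\right).
\end{equation}
The bound is sharp in two senses, for every $\kappa,m>0$.
\begin{enumerate}
\item[(i)] For each $W'<W$ there is a distribution, with $\Xv$ taking two values, under which minimizers exist and all of them have $\Ec(f^*)>W'$.
\item[(ii)] There is a $c>0$ such that $\Ec(f)\ge W+c\sqrt\eps$ along a sequence of distributions and pairs $(f,\Delta)$ with $0<\eps\to0$.
\end{enumerate}
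\end{theorem}

Thus $W$ is the exact worst-case excess error of the population DWSVM. With $\alpha=1/2$, it is about $0.051$ when $C_{dwd}=C_{svm}$, and it is $24/53$ when $C_{dwd}=100\,C_{svm}$. It tends to $1/2$ as $\kappa\to0$ and $m\to\infty$. On the other hand $W<1/(4\kappa+2)$, so little is lost when $\kappa$ is large.

\subsection{Restoring consistency}
Suppose that we add the constraint $|\Delta|\le\delta$, which keeps the optimization convex. Let $\eps_\delta\equiv R(f,\Delta)-\inf_{f',\,|\Delta'|\le\delta}R(f',\Delta')$.

\begin{theorem}\label{thm:repair}
Consider DWSVM subject to $|\Delta|\le\delta$.
\begin{enumerate}
\item[(i)] The rule $\sgn f$ is Fisher consistent if and only if $\delta\le1$. If $\delta<1$, then for every distribution and every feasible $(f,\Delta)$,
\[
\Ec(f)\le\frac{\eps_\delta}{(1+\kappa)\min(m,1-\delta)}.
\]
\item[(ii)] If $\delta<1+m$, then the rule $\sgn(f+mf_0)$ is Fisher consistent, and for every distribution and every feasible $(f,\Delta)$,
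\[
\Ec(f+mf_0)\le\frac{(1+m)\,\eps_\delta}{(1+\kappa)\min(1,m)\,(1+m-\delta)}.
\]
\item[(iii)] If $1+m<\delta\le\infty$, then no rule that is a function of $(f(\xv),f_0(\xv))$ is Fisher consistent. Indeed, for some distribution with three atoms, minimizers exist and each gives the same value of $(f,f_0)$ to two atoms with opposite Bayes labels.
\end{enumerate}
\end{theorem}

In the original units, the two critical bounds on $|f-f_0|$ are $C_{dwd}^{-1/2}$ and $C_{dwd}^{-1/2}+C_{svm}^{-1/2}$. Part (iii) shows that the unconstrained method cannot be repaired by moving its cutoff after fitting. The linear bounds come from an affine piece of the conditional risk. That mechanism is known for a single loss \citep{BJM,MZ}.

\subsection{Asymptotic normality}
Now let $f$ be linear, with $d$ fixed. For $\thetav=(\beta_0,\beta,\omegav)$, define
\[
\ell(\xv,y,\thetav)\equiv V(y(\xv^T\omegav+\beta_0))+\kappa\{m-y(\xv^T\omegav+\beta)\}_+,\qquad Q(\thetav)\equiv\E\,\ell(\Xv,Y,\thetav).
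\]
Given an i.i.d.\ sample, let $\wh\thetav=(\wh\beta_0,\wh\beta,\wh\omegav)$ minimize
\[
Q_n(\thetav)\equiv\frac1n\sum_{i=1}^n\ell(\Xv_i,Y_i,\thetav)+\frac{\lambda_n}2\|\omegav\|^2,\qquad\lambda_n\ge0.
\]
Write $\pi_\pm>0$, $P_\pm$, $\E_\pm$ and $\muv_\pm$ for the class probabilities, laws, expectations and means. Label the classes so that $r\equiv\pi_+/\pi_-\le1$, and put
\begin{equation}\label{eq:zeta}
\nuv\equiv\muv_++\frac{\muv_+-\muv_-}{\kappa},\qquad
\zeta\equiv\inf_{\vv\in\R^d}\E_-\{1+\vv^T(\Xv-\nuv)\}_+ .
\end{equation}
The number $\zeta\in[0,1]$ is the dual form of the zonoid depth of $\nuv$ in the majority class \citep{KM}. It depends on neither $r$ nor $m$. Conditions (B1)--(B3) below are listed in the appendix. They are satisfied, for example, by nonsingular Gaussian classes with different means.

\begin{theorem}\label{thm:limit}
Suppose that (B1) holds. Then $Q$ has a minimizer, and every minimizer $\thetav^*$ has $\omegav^*\ne\zv$ if and only if $r>\zeta$.
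\begin{enumerate}
\item[(i)] Suppose that $r>\zeta$, (B2) holds and $\lambda_n=o(n^{-1/2})$. Let $U\equiv\nabla^2Q(\thetav^*)$ and let $G$ be the covariance matrix of $\nabla\ell(\Xv,Y,\thetav^*)$. Then
\[
\sqrt n(\wh\thetav-\thetav^*)=-\frac1{\sqrt n}U^{-1}\sum_{i=1}^n\nabla\ell(\Xv_i,Y_i,\thetav^*)+o_P(1)\stackrel d\to N(\zv,U^{-1}GU^{-1}).
\]
\item[(ii)] Suppose that $r=\zeta$, (B3) holds and $\lambda_n\to0$. The infimum in (\ref{eq:zeta}) is attained at a unique $\vv^*\ne\zv$, and
\[
\sqrt n\,(\wh\beta+m,~\wh\omegav)\stackrel d\to\gamma\,Z_+\,(1-\nuv^T\vv^*,~\vv^*),\qquad Z\sim N(0,1).
\]
Here, with $A\equiv1+(\Xv-\nuv)^T\vv^*$ and $\bar A\equiv A-\E_-A$,
\[
\gamma\equiv\frac{(\E\xi^2)^{1/2}}{2\pi_-r^{3/2}\,\E_-\bar A^2}>0,\qquad
\xi\equiv\Ind{Y=-1}(r\bar A+\kappa A_+)-\Ind{Y=+1}(\bar A+\kappa A).
\]
\item[(iii)] Suppose that $r<\zeta$, and let $n_\pm$ be the class sample sizes. Almost surely, for all large $n$ and every $\lambda_n\ge0$, the unique minimizer of $Q_n$ is $(-\sqrt{n_-/n_+},\,-m,\,\zv)$.
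\end{enumerate}
\end{theorem}

The inequality $r>\zeta$ replaces condition (A3) of \citet{QZa}. Once $\omegav^*\neq\zv$ is known, part (i) follows by their argument and that of \citet{Koo}. The threshold and parts (ii) and (iii) are the new content. The limit in (ii) resembles that of an estimator on the boundary of its parameter space \citep{Chernoff,Geyer}. Here there is no constraint, and the role of the boundary is played by the kink of the hinge loss.

\subsection{Extremely imbalanced data}
\citet{QZa} studied conditions under which the DWSVM intercept stays bounded as one class dominates. The preceding theorems describe the whole classifier in this situation.

\begin{corollary}\label{cor:imbalance}
Fix $P_+$ and $P_-$.
\begin{enumerate}
\item[(i)] If $P_+$ and $P_-$ are mutually absolutely continuous, then as $\pi_+\to0$, all optimal offsets in Theorem \ref{thm:rule} tend to $+\infty$, and $\tau(\Delta^*)\to\kappa/(2\kappa+1)$.
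\item[(ii)] If (B1) holds and $P_-$ has support $\R^d$, then $\zeta>0$. If moreover $P_-=N(\muv_-,\Sigma)$ and $r<1$, then $r>\zeta$ if and only if
\[
\left(1+\frac1\kappa\right)\|\Sigma^{-1/2}(\muv_+-\muv_-)\|>\frac{e^{-z_r^2/2}}{r\sqrt{2\pi}},\qquad\text{where }\Pr(Z>z_r)=r.
\]
\end{enumerate}
\end{corollary}

By (i), in the limit DWSVM charges $1+1/\kappa$ times as much for an error on the minority class. In particular, for two Gaussian classes with a common covariance matrix and different means, it misses the Bayes rule for all small $\pi_+$. By (ii), the linear DWSVM becomes the constant majority rule at a finite level of imbalance. For $\kappa=1$ and $r=1/4$, this happens when the Mahalanobis distance is below about $0.64$.

\section{Conclusion}\label{sec:conclude}
The second intercept of DWSVM changes the rule that is estimated. Once the offset leaves the affine part of the DWD loss, the probability threshold moves away from $1/2$, at a worst-case cost of exactly $W$. A bound on the offset removes this cost. In the linear model, the single number $\zeta$ separates the normal regime from the regime in which the direction vanishes.

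We have considered two classes, and a fixed dimension in the limit theorem. The multicategory version and growing dimensions are left for future work.

\section*{Appendices}
\subsection*{Proof of Theorem \ref{thm:fisher} and Corollary \ref{cor:fisher}}
Assume that every $I(q)$ meets $[-a,a]$, and let $(f^*,\Delta^*)$ be a minimizer. If $|\Delta^*|\le a$, then $L_q(\cdot,\Delta^*)$ has derivative $(2q-1)\{\phi'(0)+\psi'(0)\}$ at $0$. For $q\neq1/2$, its minimizers therefore have the sign of $2q-1$.

Otherwise, by symmetry, let $\Delta^*>a$. Every $\Phi_q$ has a minimizer in $[-a,a]$, so $\Phi_q(\Delta^*)\ge\Phi_q(a)$. Since $F(\Delta^*)\le F(a)$, equality holds almost surely at $q=q(\Xv)$. A convex function which has a minimizer at or to the left of $a$, and takes equal values at $a$ and $\Delta^*$, is minimized at $\Delta^*$. Hence $L_q(f^*(\Xv),\Delta^*)=\inf\phi_q+\inf\psi_q$. It follows that $f^*(\Xv)$ minimizes $\phi_q$, and so it has the correct sign.

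Conversely, suppose that some $I(q_0)$ misses $[-a,a]$. Replacing $q_0$ by $1-q_0$ if necessary, we can choose $a<\Delta_1<\Delta_2<\min I(q_0)$. Then $\Phi_{q_0}(\Delta_2)<\Phi_{q_0}(\Delta_1)$. The right derivative of $L_q(\cdot,\Delta)$ at $0$ is
\begin{equation}\label{eq:right}
(2q-1)\phi'(0)+q\psi'_+(-\Delta)-(1-q)\psi'_-(\Delta),
\end{equation}
where $\psi'_\pm$ are the one-sided derivatives. It is nonincreasing in $\Delta$. At $(q,\Delta)=(1/2,\Delta_1)$ it is negative, because $\psi$ is not affine on $[-\Delta_1,\Delta_1]$. So there is a $q'\in(0,1/2)$ for which (\ref{eq:right}) is negative for all $\Delta\ge\Delta_1$.

Let $\Xv$ have two atoms, with class probabilities $q_0$ and $q'$. Give the second a positive mass so small that $F(\Delta_2)<F(\Delta_1)$. Minimizers exist by Section \ref{sec:offset}, and convexity gives $\Delta^*>\Delta_1$ for each of them. Thus $f^*>0$ at the second atom, although $q'<1/2$. This proves the theorem.

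For the corollary, $\argmin\phi_q=\{m\}$ when $1/2<q<1$. If $\psi$ is strictly decreasing, then $\psi'_+<0$ everywhere. The right derivative of $\psi_q$ at $m+a$ is then negative for $q$ near $1$, so $I(q)\subset(-\infty,-a)$. This gives (i).

In (ii) we have $a=1$. For $1/2<q<1$, the slope of $\psi_q$ is $1-2q$ on $(-1,1)$, $1-q-q/u^2$ on $(1,1/\vartheta)$, and $1-q$ beyond. So $I(q)$ is the single point $m-\min\{1/\vartheta,\sqrt{q/(1-q)}\}$. These points fill $[m-1/\vartheta,m-1)$, which lies in $[-1,1]$ exactly under the stated conditions. The remaining $q$ are covered by $I(1-q)=-I(q)$ and $0\in I(1/2)$.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:median} and Theorem \ref{thm:rule}}
The slopes of $\phi_q$ on $(-\infty,-m)$, $(-m,m)$ and $(m,\infty)$ are
\[
s_1\equiv-\kappa q~\le~s_2\equiv\kappa(1-2q)~\le~s_3\equiv\kappa(1-q).
\]
Abbreviate $g(t)=g_q(t,\Delta)$. This function is nonincreasing, and $-g(t)$ is the derivative of $\psi_q(t-\Delta)$ in $t$. Let $0<q<1$ and let $t$ minimize $L_q(\cdot,\Delta)$. Then $z\equiv g(t)$ is a subgradient of $\phi_q$ at $t$. For all $(t',\Delta')$,
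\[
L_q(t',\Delta')\ge L_q(t,\Delta)+z(t'-t)-z(t'-\Delta'-t+\Delta)=\Phi_q(\Delta)+z(\Delta'-\Delta).
\]
So $z$ is a subgradient of $\Phi_q$ at $\Delta$. The following table shows that $z=D(q,\Delta)$.
\begin{center}
\begin{tabular}{cccc}
position of $t$ & value of $z$ & at most $z$ & at least $z$\\\hline
$t<-m$ & $s_1$ & $g(m),\,g(-m)$ & $s_2,\,s_3$\\
$t=-m$ & $g(-m)$ & $s_1,\,g(m)$ & $s_2,\,s_3$\\
$|t|<m$ & $s_2$ & $s_1,\,g(m)$ & $s_3,\,g(-m)$\\
$t=m$ & $g(m)$ & $s_1,\,s_2$ & $s_3,\,g(-m)$\\
$t>m$ & $s_3$ & $s_1,\,s_2$ & $g(m),\,g(-m)$
\end{tabular}
\end{center}
Each of the five numbers is $2$-Lipschitz in $\Delta$, and hence so is their median. A convex function with a continuous selection of subgradients is differentiable. For $q\in\{0,1\}$, $\Phi_q$ is constant and the median is $0$. This proves the lemma.

Three of the five numbers are at least $-\kappa q$, and three are at most $q$. Therefore
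\begin{equation}\label{eq:Dbound}
-\kappa q\le D(q,\Delta)\le q .
\end{equation}
By dominated convergence $F'=\Psi$, so $\Psi$ is nondecreasing and $2$-Lipschitz.

If $q\in\{0,1\}$, then $L_q(\cdot,\Delta)$ is strictly monotone and has no minimizer. If $0<q(\Xv)<1$ almost surely, then $F(\Delta)\to\infty$ as $|\Delta|\to\infty$ by Fatou's lemma, so $F$ has a minimizer $\Delta^*$. The smallest minimizer of $L_q(\cdot,\Delta^*)$ is measurable in $q$, since it is at most $c$ exactly when the right derivative at $c$ is nonnegative. This gives a minimizer of $R$. Finally,
\begin{equation}\label{eq:slope}
\partial_tL_q(0,\Delta)=s_2-g(0)=-K\{q-\tau(\Delta)\},\qquad K\equiv2\kappa+w(\Delta)+w(-\Delta)\ge2\kappa+1 .
\end{equation}
This determines the sign of $f^*$. Under the additional assumption, the resulting rule is the Bayes rule exactly when $\tau(\Delta^*)=1/2$, that is, when $|\Delta^*|\le1$. The function $\Psi$ has a zero in $[-1,1]$ exactly when $\Psi(-1)\le0\le\Psi(1)$.\hfill$\square$

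\subsection*{Verification of the toy example}
Here $\kappa=m=1$. Take $\Delta=2$. For $q=0.08$, the five numbers in Lemma \ref{lem:median} are $-0.08$, $0.84$, $0.92$, $-0.84$ and $-1/45$. For $q=0.4$ they are $-0.4$, $0.2$, $0.6$, $-0.2$ and $1/3$. Hence $\Psi(2)=-0.9/45+0.1\times0.2=0$. This zero is unique, because $D(0.08,\Delta)=0.08-0.92/(\Delta+1)^2$ is strictly increasing near $2$. For $q=0.08$ we have $s_1<g(-1)<s_2$, so $f^*(0)=-1$. For $q=0.4$, the equation $g(t)=s_2$ reads $0.4-0.6/(2-t)^2=0.2$, so $f^*(2)=2-\sqrt3$. This is (\ref{eq:toy}).

\subsection*{Proof of Theorem \ref{thm:excess}}
We may assume that $\eps<\infty$ and, by exchanging the labels, that $\Delta\ge0$. Write $\tau=\tau(\Delta)$ and $\eps=\eps_1+\eps_2$, where $\eps_1\equiv R(f,\Delta)-F(\Delta)$ and $\eps_2\equiv F(\Delta)-\inf F$.

\medskip\noindent\textit{Step 1: the two parts of the excess risk.}
Since $F'=\Psi$ is $2$-Lipschitz, $F(\Delta-\Psi(\Delta)/2)\le F(\Delta)-\Psi(\Delta)^2/4$. Thus
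\begin{equation}\label{eq:e2}
|\Psi(\Delta)|\le2\sqrt{\eps_2}.
\end{equation}
If $t(q-\tau)\le0$, then $L_q(t,\Delta)\ge L_q(0,\Delta)$ by (\ref{eq:slope}) and convexity. The derivative of $L_q(\cdot,\Delta)$ is $2$-Lipschitz on $(-m,m)$. Hence $\Phi_q(\Delta)\le L_q(0,\Delta)-K|q-\tau|s+s^2$ for $0<s\le m$. Together these give $K|q-\tau|\le\{L_q(t,\Delta)-\Phi_q(\Delta)\}/s+s$. Take expectations and put $s=\min(m,\sqrt{\eps_1})$, or let $s\to0$ if $\eps_1=0$. We obtain
\begin{equation}\label{eq:e1}
\E\left[|q(\Xv)-\tau|\,\Ind{f(\Xv)(q(\Xv)-\tau)\le0}\right]\le\frac{2\sqrt{\eps_1}+\eps_1/m}{2\kappa+1}.
\end{equation}
If $\Delta\le1$, then $\tau=1/2$, and (\ref{eq:excess}) follows from (\ref{eq:err}) and (\ref{eq:e1}). From now on let $\Delta>1$.

\medskip\noindent\textit{Step 2: lower bounds on $D$.}
Put $\rho(u)\equiv\{1-w(u)\}/\{2\kappa+1+w(u)\}$, and write $\rho$ for $\rho(\Delta)=1-2\tau>0$. The numbers $s_2$, $s_3$ and $g(-m)$ are all at least $\min\{s_2,g(0)\}$, and hence so is $D$. By (\ref{eq:slope}), this minimum is $s_2$ when $q\ge\tau$ and $g(0)$ otherwise. Also $g(0)$ is affine in $q$, has slope at most $2$, and equals $\kappa\rho$ at $q=\tau$. Therefore
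\begin{equation}\label{eq:local}
D(q,\Delta)\ge\kappa(1-2q)~\text{ if }q\ge\tau,\qquad
D(q,\Delta)\ge\kappa\rho-2(\tau-q)~\text{ if }q<\tau .
\end{equation}

Next we find a bound valid for all $q$. The number $s_1$ decreases in $q$, while $g(-m)=q-(1-q)/(\Delta+m)^2$ increases. They cross at $q_1$ with value $-M_1$, where
\[
q_1\equiv\frac1{1+(1+\kappa)(\Delta+m)^2},\qquad M_1\equiv\kappa q_1 .
\]
Likewise $s_2$ decreases in $q$, while $g(m)$ is at least the increasing function $q\,w(m-\Delta)-(1-q)$. This function crosses $s_2$ at $q_2$ with value $-M_2$, where
\[
q_2\equiv\frac{1+\kappa}{2\kappa+1+w(m-\Delta)},\qquad M_2\equiv\kappa\rho(m-\Delta).
\]
Let $M\equiv\max(M_1,M_2)$. Then $\max\{s_1,g(-m)\}$, $\max\{s_2,g(m)\}$ and $s_3$ are all at least $-M$. It follows that
\begin{equation}\label{eq:global}
D(q,\Delta)\ge-M\quad\text{for all }q\in[0,1].
\end{equation}

\medskip\noindent\textit{Step 3: a pointwise inequality.}
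Let $b\equiv\rho/(M+\kappa\rho)\le1/\kappa$. We claim that for all $q$ and $t$,
\begin{equation}\label{eq:point}
|2q-1|\,\Ind{t(2q-1)\le0}\le b\{M+D(q,\Delta)\}+2\left(1+\frac1\kappa\right)|q-\tau|\,\Ind{t(q-\tau)\le0}.
\end{equation}
Both terms on the right are nonnegative by (\ref{eq:global}). So suppose that the left side is positive.
\begin{itemize}
\item If $q>1/2$, then $t\le0$ and $2q-1\le2(q-\tau)$, so the second term suffices.
\item If $\tau\le q<1/2$, put $x=1-2q\le\rho$. By (\ref{eq:local}), the first term is at least $\rho(M+\kappa x)/(M+\kappa\rho)\ge x$.
\item If $q<\tau$, then $t\ge0$, and by (\ref{eq:local}) the first term is at least $\rho-2(\tau-q)/\kappa$. The right side is then at least $\rho+2(\tau-q)=1-2q$.
\end{itemize}
This proves (\ref{eq:point}). Taking expectations and using (\ref{eq:err}), (\ref{eq:e2}) and (\ref{eq:e1}), we get
\[
\Ec(f)\le bM+\frac2\kappa\left(\sqrt{\eps_2}+2\sqrt{\eps_1}+\frac{\eps_1}m\right)\le bM+\frac2\kappa\left(\sqrt{5\eps}+\frac\eps m\right).
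\]

\medskip\noindent\textit{Step 4: the constant.}
We have $bM=\max\{W_1(\Delta),W_2(\Delta)\}$, where $W_j(\Delta)\equiv\rho M_j/(M_j+\kappa\rho)$. For $u>1$, the function $1/\rho(u)=2(1+\kappa)u^2/(u^2-1)-1$ is convex. Substitution gives
\[
\frac1{W_1(\Delta)}=(1+\kappa)\left[\frac{2\Delta^2}{\Delta^2-1}+(\Delta+m)^2\right].
\]
The number $W_2(\Delta)$ vanishes unless $\Delta<m-1$. In that case $1/W_2(\Delta)=1/\rho(\Delta)+1/\rho(m-\Delta)$, which is smallest at $\Delta=m/2$. So the maxima of $W_1$ and $W_2$ over $\Delta>1$ are attained, and they are the two entries of (\ref{eq:W}). This proves (\ref{eq:excess}).

\medskip\noindent\textit{Step 5: sharpness.}
Fix $j$ and $\Delta>1$ with $W_j(\Delta)=W$, and let $q'$ be slightly larger than $q_j$. If $j=1$, then at $q'$ we have $s_1<g(-m)<0<s_2$, so $D=g(-m)=q'-(1-q')/(\Delta+m)^2$. If $j=2$, then $m-\Delta>1$ and $s_2<g(m)<0<s_3$, so $D=g(m)=q'/(m-\Delta)^2-(1-q')$. In both cases $D(q',\cdot)$ is negative and strictly increasing near $\Delta$. By continuity, $D(q_j,\Delta)=-M_j$.

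Because $\Delta>1$, the function $g$ is strictly decreasing near $t=0$. So at $q=\tau$ we have $g(m)<g(0)=s_2<g(-m)$. Hence $D(q'',\Delta)=\kappa(1-2q'')>0$ for all $q''$ near $\tau$.

Let $\Xv$ have two atoms with class probabilities $q'$ and $q''$, and give the second the mass
\[
p\equiv\frac{-D(q',\Delta)}{\kappa(1-2q'')-D(q',\Delta)} .
\]
Then $\Delta$ is the unique zero of $\Psi$. If $q''>\tau$, Theorem \ref{thm:rule} shows that every minimizer misclassifies the second atom, so $\Ec(f^*)\ge p(1-2q'')$. This tends to $W$ as $q'\downarrow q_j$ and $q''\downarrow\tau$, which proves (i).

For (ii), take $q'=q_j$ and $q''=\tau-\eta$ with $\eta>0$ small, and define $p$ as above. Again $\Psi(\Delta)=0$, so $\eps_2=0$. Let $f$ be optimal at the first atom and equal to $\eta$ at the second. The function $L_{q''}(\cdot,\Delta)$ has derivative $K\eta$ at $0$. On a fixed neighborhood of $0$, its second derivative lies between two positive constants that do not depend on $\eta$. Hence $0<\eps=O(\eta^2)$. On the other hand,
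\[
\Ec(f)\ge\frac{M_j(\rho+2\eta)}{M_j+\kappa(\rho+2\eta)}\ge W+c'\eta
\]
for some $c'>0$ and all small $\eta$.\hfill$\square$

\subsection*{Proof of Theorem \ref{thm:repair}}
If $\delta\le1$, then $\tau(\Delta)=1/2$ for every feasible offset, and (\ref{eq:slope}) gives consistency. If $\delta>1$, the two-atom construction for Theorem \ref{thm:fisher} applies with $1<\Delta_1<\Delta_2<\min\{\delta,\min I(q_0)\}$.

On $[-m,m]\cap[\Delta-1,\Delta+1]$, the function $L_q(\cdot,\Delta)$ is affine with slope $-(1+\kappa)(2q-1)$. Suppose that this interval contains $[c-e,c+e]$, where $e>0$. If $(t-c)(2q-1)\le0$, convexity gives
\[
L_q(t,\Delta)-\Phi_q(\Delta)\ge L_q(c,\Delta)-L_q(c+e\sgn(2q-1),\Delta)=(1+\kappa)\,e\,|2q-1|.
\]
In particular, for $q\ne1/2$ every minimizer $t$ has $(t-c)(2q-1)>0$. Moreover, (\ref{eq:err}) yields
\[
(1+\kappa)\,e\,\Ec(f-c)\le R(f,\Delta)-F(\Delta)\le\eps_\delta .
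\]
For (i), take $c=0$ and $e=\min(m,1-\delta)$. For (ii), take $c=m\Delta/(1+m)$ and $e=\min(1,m)\{1-\delta/(1+m)\}$, and note that $f+mf_0=(1+m)(f-c)$.

For (iii), choose $\Delta^\circ\in(1+m,\delta)$ with $1-w(\Delta^\circ-m)<\kappa$. At $(q,\Delta)=(1/2,\Delta^\circ)$,
\[
s_2=0<g(m)=\frac{1-w(\Delta^\circ-m)}2<\frac\kappa2=s_3 .
\]
Choose $\eta\in(0,1/2)$ with $\Delta^\circ+\eta<\delta$ such that $s_2<g(m)<s_3$ whenever $|q-1/2|\le\eta$ and $|\Delta-\Delta^\circ|\le\eta$. For these $(q,\Delta)$, the unique minimizer of $L_q(\cdot,\Delta)$ is $m$.

Let $q_0=1/\{1+(\Delta^\circ+m)^2\}$. The minimizers of $\phi_{q_0}$ and $\psi_{q_0}$ are $-m$ and $-(\Delta^\circ+m)$, so $I(q_0)=\{\Delta^\circ\}$. Take three atoms with class probabilities $q_0$, $1/2-\eta$ and $1/2+\eta$. Give the last two positive masses so small that $F(\Delta^\circ\pm\eta)>F(\Delta^\circ)$. Every optimal offset then lies within $\eta$ of $\Delta^\circ$, and $(f^*,f_0^*)=(m,m-\Delta^*)$ at both of the last two atoms.\hfill$\square$

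\subsection*{Regularity conditions}
\begin{description}
\item[B1] The laws $P_\pm$ have densities $p_\pm$ and finite second moments. For all $(\beta,\omegav)\ne\zv$ we have $\Pr\{Y(\Xv^T\omegav+\beta)<0\}>0$. Either $r<1$ or $\muv_+\neq\muv_-$.
\item[B2] (Used only if $r>\zeta$.) $Q$ is twice differentiable at $\thetav^*$, with a positive definite Hessian.
\item[B3] (Used only if $r=\zeta$.) The support of $P_-$ is convex.
\end{description}
The first two sentences of (B1) follow from (A1) and (A2) of \citet{QZa}. The third excludes a case in which the intercepts are not identified. Condition (B2) is the property for which they impose (A1) and (A4).

Suppose that $\muv_+\ne\muv_-$ and that $p_\pm$ are continuous, positive and $O(\|\xv\|^{-d-3})$. Then (B1) and (B3) are immediate, and we check (B2) when $\omegav^*\neq\zv$. The DWD term is twice differentiable by dominated convergence, since $V'$ is Lipschitz and is differentiable except at $1$. In the gradient of the hinge term, integrate first over a coordinate $x_j$ with $\omega_j^*\ne0$. The derivative of the inner integral is locally bounded by a multiple of $(1+\|\xv_{-j}\|)^{-d-1}$, so we may differentiate under the outer integral. For $\hv=(h_0,h_1,\vv)$, this gives
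\begin{align*}
\hv^TU\hv={}&\E\left\{V''(Y(\Xv^T\omegav^*+\beta_0^*))(h_0+\vv^T\Xv)^2\right\}\\
&+\frac\kappa{\|\omegav^*\|}\sum_\pm\pi_\pm\int_{\xv^T\omegav^*+\beta^*=\pm m}(h_1+\vv^T\xv)^2p_\pm(\xv)\,dS,
\end{align*}
where $dS$ is surface measure. The first term vanishes only if $(h_0,\vv)=\zv$, and the second then vanishes only if $h_1=0$.

\subsection*{Proof of Theorem \ref{thm:limit}}
The loss $\ell$ is at least $\{-y(\xv^T\omegav+\beta_0)\}_++\kappa\{-y(\xv^T\omegav+\beta)\}_+$. By (B1) and compactness of the unit sphere, $Q(\thetav)$ is at least a positive multiple of $\|\thetav\|$. So $Q$ has a minimizer. Below, $\Gn k\equiv n^{-1/2}\sum_i\{k(\Xv_i,Y_i)-\E k\}$ and $\hv=(h_0,h_1,\vv)$.

\medskip\noindent\textit{The threshold.}
First let $r=1$, so that $\muv_+\ne\muv_-$. The expectation in (\ref{eq:zeta}) equals $1$ at $\vv=\zv$ and has gradient $\muv_--\nuv\ne\zv$ there. Hence $\zeta<r$. The point $\thetav=\zv$ minimizes $Q$ on $\{\omegav=\zv\}$, and the gradient in $\omegav$ at this point is $-(1+\kappa)(\muv_+-\muv_-)/2\ne\zv$. So every minimizer has $\omegav^*\ne\zv$.

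Now let $r<1$. The unique minimizer of $Q$ on $\{\omegav=\zv\}$ is $\thetav^\circ\equiv(-r^{-1/2},-m,\zv)$. The one-sided derivative of $\ell$ at $\thetav^\circ$ in the direction $\hv$ is
\[
\sigma_{\hv}(\xv,y)=\begin{cases}
-(h_0+\vv^T\xv)-\kappa(h_1+\vv^T\xv),&y=+1,\\
r(h_0+\vv^T\xv)+\kappa(h_1+\vv^T\xv)_+,&y=-1.
\end{cases}
\]
The corresponding derivative of $Q$ is therefore
\begin{equation}\label{eq:J}
\E\sigma_{\hv}=\kappa\pi_-J(h_1,\vv),\qquad J(c,\vv)\equiv\E_-(c+\vv^T\Xv)_+-r(c+\vv^T\nuv).
\end{equation}
By convexity, $\thetav^\circ$ minimizes $Q$ if and only if $J\ge0$. This inequality is automatic when $c+\vv^T\nuv\le0$. Otherwise we can rescale so that $c+\vv^T\nuv=1$, and the infimum of $J$ on that set is $\zeta-r$. Thus $\thetav^\circ$ is a minimizer if and only if $r\le\zeta$, which proves the first assertion.

We also need the following strict inequality when $r\le\zeta$:
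\begin{equation}\label{eq:strict}
J(c,\vv)>0\quad\text{if }(c,\vv)\ne\zv\text{ and }c+\vv^T\nuv\le0 .
\end{equation}
If it failed, we would have $c+\vv^T\nuv=0$, $\vv\ne\zv$ and $\E_-\{\vv^T(\Xv-\nuv)\}_+=0$. Since $P_-$ has a density, $\vv^T(\Xv-\nuv)<0$ almost surely under $P_-$. Using $s\vv$ in (\ref{eq:zeta}) and letting $s\to\infty$ would give $\zeta=0<r$.

\medskip\noindent\textit{Part (i).}
Since $\omegav^*\ne\zv$, the loss is almost surely differentiable at $\thetav^*$, and $\E\nabla\ell=\zv$ there. For fixed $\hv$, the function
\[
e_n\equiv\sqrt n\{\ell(\cdot,\thetav^*+\hv/\sqrt n)-\ell(\cdot,\thetav^*)\}-\hv^T\nabla\ell(\cdot,\thetav^*)
\]
tends to zero almost surely and is bounded by a multiple of $1+\|\Xv\|$. Hence $\Var(\Gn e_n)\to0$. With (B2) and $\lambda_n=o(n^{-1/2})$, this gives
\[
n\{Q_n(\thetav^*+\hv/\sqrt n)-Q_n(\thetav^*)\}=\tfrac12\hv^TU\hv+\hv^T\Gn\nabla\ell+o_P(1).
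\]
We use the Basic Corollary of \citet{HP}: if convex random functions equal $\frac12\hv^TU\hv+\hv^TS_n+o_P(1)$ for each $\hv$, with $U$ positive definite and $S_n=O_P(1)$, then their minimizers equal $-U^{-1}S_n+o_P(1)$. The central limit theorem completes this part.

\medskip\noindent\textit{Part (ii).}
Here $r=\zeta<1$. We first find the zeros of $J$. If $J$ were positive on the unit sphere, it would be bounded away from zero on $\{c+\vv^T\nuv=1\}$, contrary to $\zeta=r$. By (\ref{eq:strict}), $J$ therefore has a zero $(c^*,\vv^*)$ with $c^*+\nuv^T\vv^*=1$. We have $\vv^*\ne\zv$, since $J(1,\zv)=1-r>0$. Let $A=c^*+\Xv^T\vv^*$. Differentiating $J$ in $c$ at this minimum gives $P_-(A>0)=r\in(0,1)$. By (B3), the hyperplane $\{A=0\}$ meets the interior of the support of $P_-$.

Let $A'$ be the affine function given by any other zero of $J$. Since $J$ is nonnegative and subadditive, $(A+A')_+=A_++A'_+$ almost surely under $P_-$. Hence $AA'\ge0$ on the support. It follows that $A'$ vanishes on a relatively open part of $\{A=0\}$, and so $A'$ is a nonnegative multiple of $A$. Thus $\vv^*$ is unique, and
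\[
\Kc\equiv\{\hv:\E\sigma_{\hv}=0\}=\{(h_0,sc^*,s\vv^*):h_0\in\R,~s\ge0\}.
\]

Next we expand $\Lambda_n(\hv)\equiv n\{Q_n(\thetav^\circ+\hv/\sqrt n)-Q_n(\thetav^\circ)\}$. Finite second moments imply $\max_i\|\Xv_i\|=o_P(\sqrt n)$. So, with probability tending to one and for all $\hv$ in a given bounded set, the hinge terms and the positive-class DWD terms equal their first-order directional expansions exactly. For the negative class, $V$ is twice continuously differentiable near $r^{-1/2}>1$, and $V''(r^{-1/2})=2r^{3/2}$. The penalty contributes $\lambda_n\|\vv\|^2/2\to0$. Taylor's theorem and the law of large numbers give, uniformly on bounded sets,
\begin{equation}\label{eq:expand}
\Lambda_n(\hv)=\sqrt n\,\E\sigma_{\hv}+B_n(\hv)+o_P(1),\qquad
B_n(\hv)\equiv\Gn\sigma_{\hv}+\pi_-r^{3/2}\,\E_-(h_0+\vv^T\Xv)^2 .
\end{equation}

On $\Kc$, put $k=h_0+s\muv_-^T\vv^*$ and $\xi_0=r\Ind{Y=-1}-\Ind{Y=+1}$. Then $h_0+\vv^T\Xv=k+s\bar A$ and $\sigma_{\hv}=k\xi_0+s\xi$, where $\E\xi_0=\E\xi=0$. Hence
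\[
B_n(\hv)=k\,\Gn\xi_0+s\,\Gn\xi+\pi_-r^{3/2}(k^2+s^2\,\E_-\bar A^2),\qquad\hv\in\Kc .
\]
Let $\hv_n$ minimize this quadratic over $\Kc$. Then $\hv_n=O_P(1)$, and its coordinate $s$ is
\[
s_n=\frac{(-\Gn\xi)_+}{2\pi_-r^{3/2}\,\E_-\bar A^2}\stackrel d\to\gamma Z_+ .
\]
We have $\gamma>0$, because $\xi$ is a nonconstant affine function of $\Xv$ on $\{Y=+1\}$. Moreover, for a nonrandom $c_0>0$,
\begin{equation}\label{eq:growth}
B_n(\hv')\ge B_n(\hv_n)+c_0\|\hv'-\hv_n\|^2\quad\text{for all }\hv'\in\Kc .
\end{equation}

It remains to prove that $\sqrt n(\wh\thetav-\thetav^\circ)-\hv_n=o_P(1)$. Fix $\eta>0$ and $T<\infty$, and work on the event $\|\hv_n\|\le T$. A class of square integrable functions which is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant, is Donsker \citep[Example 19.7]{vdV}. So on $\|\hv\|\le T+\eta$, the process $B_n$ is uniformly $O_P(1)$ and asymptotically equicontinuous. The function $\E\sigma_{\hv}$ is continuous and is positive off $\Kc$. We can therefore let $\eta_n\to0$ so slowly that
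\[
\sqrt n\,\inf\{\E\sigma_{\hv}:\|\hv\|\le T+\eta,~\mathrm{dist}(\hv,\Kc)\ge\eta_n\}\to\infty .
\]
Consider the sphere $\|\hv-\hv_n\|=\eta$. On its part at distance at least $\eta_n$ from $\Kc$, (\ref{eq:expand}) shows that $\Lambda_n(\hv)-\Lambda_n(\hv_n)\to\infty$ uniformly in probability. On the remaining part, let $\hv'$ be the projection of $\hv$ on $\Kc$. By (\ref{eq:expand}), equicontinuity and (\ref{eq:growth}), uniformly in $\hv$,
\[
\Lambda_n(\hv)-\Lambda_n(\hv_n)\ge B_n(\hv')-B_n(\hv_n)+o_P(1)\ge c_0(\eta-\eta_n)^2+o_P(1).
\]
Thus, outside an event of vanishing probability, $\Lambda_n>\Lambda_n(\hv_n)$ on the whole sphere. By convexity, $\Lambda_n$ then has minimizers, and all of them lie inside the sphere. Since $\eta$ and $T$ are arbitrary, part (ii) follows.

\medskip\noindent\textit{Part (iii).}
Since $r<\zeta$, (\ref{eq:strict}) and the definition of $\zeta$ show that $J>0$ on the unit sphere. Let $J_n$ be the function $J$ computed under the empirical distribution. By the strong law, almost surely $J_n\to J$ on a countable dense set, and the Lipschitz constants of $J_n$ stay bounded. So the convergence is uniform on the sphere. Hence, for all large $n$, we have $0<n_+<n_-$ and $J_n>0$ away from the origin.

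The unique minimizer of $Q_n$ on $\{\omegav=\zv\}$ is then $\thetav_n^\circ\equiv(-\sqrt{n_-/n_+},-m,\zv)$. The calculation of (\ref{eq:J}) did not use densities, and the penalty has zero derivative at $\omegav=\zv$. So the derivative of $Q_n$ at $\thetav_n^\circ$ in the direction $\hv$ is $\kappa(n_-/n)J_n(h_1,\vv)$. By convexity, $Q_n(\thetav_n^\circ+\hv)>Q_n(\thetav_n^\circ)$ whenever $\vv\ne\zv$. Hence $\thetav_n^\circ$ is the unique global minimizer.\hfill$\square$

\subsection*{Proof of Corollary \ref{cor:imbalance}}
In (i), $0<q(\Xv)<1$ almost surely, and $q(\xv)\to0$ for $P_+$-almost every $\xv$ as $\pi_+\to0$. Fix $\Delta$. For all small $q$ we have $g(m)\le g(-m)<s_1$, because $g(-m)\to-w(\Delta+m)<0$. For such $q$, $D(q,\Delta)=-\kappa q$. By (\ref{eq:Dbound}) and dominated convergence,
\[
\frac{\Psi(\Delta)}{\pi_+}=\E_+\frac{D(q(\Xv),\Delta)}{q(\Xv)}\to-\kappa .
\]
So all zeros of $\Psi$ eventually exceed $\Delta$. Since $\Delta$ is arbitrary, (i) follows from the formula for $\tau$.

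In (ii), full support makes $\E_-(c+\vv^T\Xv)_+$ positive on the compact set of unit vectors $(c,\vv)$ with $c+\vv^T\nuv\ge0$. By homogeneity, $\zeta>0$. In the Gaussian case, minimizing (\ref{eq:J}) over $c$ gives
\[
\min_cJ(c,\vv)=\|\Sigma^{1/2}\vv\|\,\frac{e^{-z_r^2/2}}{\sqrt{2\pi}}-r\,\vv^T(\nuv-\muv_-).
\]
We have $r>\zeta$ exactly when this is negative for some $\vv$. The claim follows from the Cauchy--Schwarz inequality and $\nuv-\muv_-=(1+1/\kappa)(\muv_+-\muv_-)$.\hfill$\square$

\end{document}
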